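\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Sorted Binary Subsequences Minimize Entropy at Every Hamming Weight for Any Number of Deletions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A uniformly random binary string of length $n$ loses some of its bits, and a subsequence $x$ of length $m<n$ is observed. Atashpendar et al.\ proved that for one or two deletions the entropy of the posterior distribution is smallest when $x$ is constant. We solve a finer minimization problem for any number of deletions: among the subsequences of a given length and Hamming weight, the entropy is minimized by exactly those with at most two runs. This follows from a rearrangement inequality, which says that the embedding counts of $x$ are majorized by those of the sorted version of $x$ in every Hamming cluster of supersequences. We then express the entropy gap between a sorted and a constant subsequence as a conditional mutual information, and determine it up to absolute constant factors for all lengths and weights. This gives a stability version of the minimal entropy conjecture, of optimal order. For example, at a fixed deletion rate the smallest entropy excess of a subsequence at Hamming distance $d$ from the constant strings is $\Theta(\log(1+d))$. The rearrangement inequality also shows that sorting never increases the entropy for any exchangeable binary source, even in the presence of memoryless substitutions and uniformly placed random insertions.
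\end{abstract}

\section{Introduction}

Suppose that some bits of a secret key are disclosed in their original order, while their positions are chosen at random and kept hidden. How much the observer learns depends on the bits that were disclosed. Atashpendar, Roscoe and Ryan \cite{arr} met this question in the error estimation step of quantum key distribution. It is also a basic question about the deletion channel, where the key is the input and the disclosed bits are the output.

Formally, a uniform string $y$ of length $n$ undergoes $k=n-m$ deletions at uniformly random positions, and the remaining string $x$ is observed. The posterior probability of $y$ is proportional to the number $\omega_x(y)$ of embeddings of $x$ in $y$. Let $H_n(x)$ be the entropy of this posterior, and let $\sigma$ stand for either constant string of length $m$. It was conjectured in \cite{arr} that $\sigma$ minimizes $H_n$. The main theorem of Atashpendar, Beunardeau, Connolly, G\'eraud, Mestel, Roscoe and Ryan \cite{source} confirms this for $k=1$ and $k=2$. Their proof lists all the weights $\omega_x(y)$ and follows them as two runs of $x$ are merged.

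The conjecture identifies only the two most revealing observations. It does not say how revealing the others can be, or whether a string of nearly minimal entropy has to be nearly constant. We answer these questions in terms of the Hamming weight of $x$, for every $k$.

\subsection{Results and Contributions}

Let $n>m$, and let $d$ be the number of occurrences of the less frequent bit in $x$. We prove in Theorem~\ref{thm:weight} that
\begin{equation}\label{eq:intro1}
H_n(x)\ge H_n(0^d1^{m-d}),
\end{equation}
with equality if and only if $x$ has at most two runs. This identifies all the minimizers of each Hamming weight. In Theorem~\ref{thm:order} we locate the minimum relative to $H_n(\sigma)$. There are absolute constants $c,C>0$ such that
\begin{equation}\label{eq:intro2}
c\,\Psi(n,m,d)\le H_n(0^d1^{m-d})-H_n(\sigma)\le C\,\Psi(n,m,d),
\end{equation}
where
\begin{equation}\label{eq:Psi}
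\Psi(n,m,d)=
\begin{cases}
\psi(dk/m) & \text{if } k\le m,\\
\log\big(1+m\sqrt d/n\big) & \text{if } k>m,
\end{cases}
\qquad
\psi(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda .
\end{equation}
Since $\Psi>0$ for $d\ge1$, these two statements contain the theorem of \cite{source} and the minimization conjecture for all $k$. The bound \eqref{eq:intro1} is the best possible one in terms of $n$, $m$ and the Hamming weight.

The main step is a rearrangement inequality, Theorem~\ref{thm:sorting}: sorting the bits of $x$ makes the weights $\omega_x(y)$ more concentrated, in the sense of majorization, among the strings $y$ of each Hamming weight. It holds for nonnegative combinations of subsequences as well. As a result, the non-strict inequality between $x$ and its sorted version extends to all R\'enyi entropies, to all exchangeable sources, and to a class of channels with deletions, substitutions and insertions (Theorem~\ref{thm:general}). In that generality some sorted output always minimizes the entropy, although a constant output need not. The equality case of \eqref{eq:intro1} and the estimate \eqref{eq:intro2} are proved for the uniform source with deletions only.

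\subsection{Structure}

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:framework} fixes the notation. Section~\ref{sec:sorting} proves the rearrangement inequality, and Section~\ref{sec:entropy} turns to entropy. Section~\ref{sec:conclusion} lists open questions. The two appendices contain the estimates for \eqref{eq:intro2}.

\section{Related Work}\label{sec:related}

The closest work is \cite{source}. Besides treating single and double deletions, it groups the supersequences of $x$ into clusters by Hamming weight, and shows that the size of a cluster depends on $x$ only through its length and weight (see also \cite{ckk}). Theorem~\ref{thm:sorting} compares the weight distributions inside these clusters. We also use the count of singletons from \cite{source}, to settle the case of equality.

Atashpendar, Mestel, Roscoe and Ryan \cite{amrr} proved the minimization conjecture for fixed $m$ and sufficiently large $n$, using the hidden word statistics of Flajolet, Szpankowski and Vall\'ee \cite{fsv}. Singhvi, Sabary, Bar-Lev and Yaakobi \cite{ssby} amended the double deletion enumeration of \cite{source} and reproved the corresponding minimum. They also solved a constrained problem for a single deletion, finding the extremal strings with a given number of runs over any alphabet. On the maximization side, alternating strings are extremal for one deletion \cite{ssby} and, by recent work of Ma and Zhang \cite{mz}, for two. The distribution of $\omega_x(y)$ has been studied for small multiplicities in \cite{ms} and for long patterns in \cite{js,jp}. We are not aware of an earlier determination of the minimizers of a given Hamming weight for general $k$, or of a uniform estimate such as \eqref{eq:intro2}.

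Two of our tools have classical origins. Arrangement increasing functions were studied by Hollander, Proschan and Sethuraman \cite{hps} under the name of functions decreasing in transposition. Lemma~\ref{lem:align} is the standard exchange argument of that theory; see also \cite[Ch.~6]{moa}. Lemma~\ref{lem:filter} bounds a mutual information by a cumulative estimation error, in the spirit of Duncan's formula for Gaussian channels \cite{duncan}.

\section{Framework}\label{sec:framework}

\paragraph{Notation}
Let $\Sigma=\{0,1\}$ and $[n]=\{1,\dots,n\}$. The empty string is $\varepsilon$, the Hamming weight of $y$ is $h(y)$, and $y_{<t}=y_1\cdots y_{t-1}$. Logarithms are natural and $0\log 0=0$. The letters $c$ and $C$ denote positive absolute constants, which may change from one occurrence to the next.

\paragraph{Sorted Strings}
If $x$ has $a$ zeros and $b$ ones, its \emph{sorted version} is $x^*=0^a1^b$. We put $d(x)=\min(a,b)$, the Hamming distance from $x$ to the nearer constant string.

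\paragraph{Masks and Embeddings}
A \emph{mask} of size $m$ is a set $\pi=\{\pi_1<\dots<\pi_m\}\subseteq[n]$. For $x\in\Sigma^m$ and $y\in\Sigma^n$, the \emph{weight} $\omega_x(y)$ is the number of masks with $y_{\pi_1}\cdots y_{\pi_m}=x$. In particular $\omega_\varepsilon=1$, and $\omega_x(y)=0$ if $m>n$.

\paragraph{Embeddings with Substitutions}
Let $q(\alpha|\beta)$ be the probability that a bit $\beta$ is received as $\alpha$. We label the received symbols so that $q(0|0)\ge q(0|1)$. Then
\begin{equation}\label{eq:det}
q(0|0)q(1|1)-q(0|1)q(1|0)=q(0|0)-q(0|1)\ge0 .
\end{equation}
Define
\[
\omega^q_x(y)=\sum_{\pi}\prod_{j=1}^m q(x_j|y_{\pi_j}),
\]
where the sum is over all masks of size $m$. The noiseless kernel gives $\omega^q_x=\omega_x$. Splitting the masks according to whether they use the first position, or the last, gives for $\alpha,\beta\in\Sigma$
\begin{align}
\omega^q_{\alpha u}(\beta y)&=\omega^q_{\alpha u}(y)+q(\alpha|\beta)\,\omega^q_u(y),\label{eq:left}\\
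\omega^q_{u\alpha}(y\beta)&=\omega^q_{u\alpha}(y)+q(\alpha|\beta)\,\omega^q_u(y).\label{eq:right}
\end{align}

\paragraph{Clusters and Majorization}
A vector $(f_i)$ is \emph{majorized} by a vector $(g_i)$ of the same length if $\sum_i\varphi(f_i)\le\sum_i\varphi(g_i)$ for every convex $\varphi:\mathbb R\to\mathbb R$. Linear $\varphi$ show that the two vectors then have the same sum. A \emph{layer} of $\Sigma^n$ is the set of all strings of one Hamming weight. The clusters of \cite{source} are the supports of $\omega_x$ in the layers. For $F,G:\Sigma^n\to\mathbb R$ we write $F\preceq G$ if $F$ is majorized by $G$ on every layer, that is, if
\[
\sum_{h(y)=w}\varphi(F(y))\le\sum_{h(y)=w}\varphi(G(y))
\qquad\text{for all $w$ and all convex $\varphi$.}
\]

\paragraph{Entropy}
For the uniform source with deletions only, the posterior and its entropy are
\[
P_{n,x}(y)=\frac{\omega_x(y)}{\binom nm 2^{n-m}},
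\qquad
H_n(x)=-\sum_{y\in\Sigma^n}P_{n,x}(y)\log P_{n,x}(y).
\]
Reversing or complementing $x$ does not change $H_n(x)$. Hence $H_n(x^*)=H_n(0^d1^{m-d})$ for $d=d(x)$.

If a probability vector $f$ is majorized by $g$, then every R\'enyi entropy of $f$, including the Shannon entropy, is at least that of $g$. For the Shannon entropy the inequality is strict unless $f$ is a permutation of $g$ \cite[Ch.~3]{moa}.

\section{Sorting Subsequences and Comparing Clusters}\label{sec:sorting}

Our aim in this section is the relation $\omega_x\preceq\omega_{x^*}$, which we prove by induction on $n$. When $x$ is sorted, a leading $0$ can stay at the front, while a leading $1$ can be sent to the back. In the second case the first bit of $y$ has to be sent to the back with it. We first show that undoing this rotation of $y$ can only make the weights more concentrated.

\subsection{Arrangement Increasing Weights}

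\begin{definition}
A function $F:\Sigma^n\to\mathbb R$ is \emph{arrangement increasing} if $F(u01v)\ge F(u10v)$ for all strings $u,v$ of total length $n-2$.
\end{definition}

Nonnegative combinations of such functions are again arrangement increasing. The inequality also extends to distant positions: if $i<j$, $y_i=0$, $y_j=1$, and $\tilde y$ is obtained by exchanging these two bits, then
\begin{equation}\label{eq:distant}
F(y)\ge F(\tilde y).
\end{equation}
To see this, use induction on $j-i$ and pick $i<l<j$. If $y_l=0$, exchange positions $l,j$ and then $i,l$. If $y_l=1$, exchange $i,l$ and then $l,j$.

\begin{lemma}\label{lem:ai}
If $x$ is sorted, then $\omega^q_x$ is arrangement increasing.
\end{lemma}

\begin{IEEEproof}
Let $u01v$ and $u10v$ differ in positions $t$ and $t+1$. Exchanging $t$ and $t+1$ permutes the masks that contain at most one of these positions, and shows that such masks contribute the same total to both strings. Now let $\pi_j=t$ and $\pi_{j+1}=t+1$. If $x_j=x_{j+1}$, then $\pi$ contributes equally to both. Otherwise $x_jx_{j+1}=01$, and the contribution to $u01v$ minus the contribution to $u10v$ is a nonnegative multiple of \eqref{eq:det}.
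\end{IEEEproof}

For a permutation $\rho$ of $[n]$, write $y^\rho=y_{\rho(1)}\cdots y_{\rho(n)}$ and $G^\rho(y)=G(y^\rho)$.

\begin{lemma}\label{lem:align}
If $F$ and $G$ are arrangement increasing, then $F+G^\rho\preceq F+G$ for every permutation $\rho$.
\end{lemma}

\begin{IEEEproof}
Suppose that $\rho$ is not the identity. Choose $t$ with $j=\rho(t)>\rho(t+1)=i$, and let $\rho'$ be $\rho$ with these two entries exchanged. It has one inversion fewer, so it suffices to prove $F+G^\rho\preceq F+G^{\rho'}$.

The two functions agree on strings with $y_i=y_j$. The other strings of a layer form pairs $\{y,\tilde y\}$, where $y_i=0$, $y_j=1$, and $\tilde y$ has these bits exchanged. Put
\[
f=F(y),\qquad \tilde f=F(\tilde y),\qquad g=G(y^{\rho'}),\qquad \tilde g=G(\tilde y^{\rho'}).
\]
By \eqref{eq:distant}, $f\ge\tilde f$. Also $g\ge\tilde g$, because $y^{\rho'}$ has $01$ in positions $t,t+1$, where $\tilde y^{\rho'}$ has $10$. Since $y^\rho=\tilde y^{\rho'}$ and $\tilde y^\rho=y^{\rho'}$, the function $F+G^\rho$ takes the values $f+\tilde g$ and $\tilde f+g$ on the pair. The function $F+G^{\rho'}$ takes the values $f+g$ and $\tilde f+\tilde g$. For convex $\varphi$,
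\[
\varphi(f+\tilde g)+\varphi(\tilde f+g)\le\varphi(f+g)+\varphi(\tilde f+\tilde g).
\]
Summing over the pairs completes the proof.
\end{IEEEproof}

\subsection{The Rearrangement Inequality}

The recurrence \eqref{eq:left} turns a single weight function into a sum of two. For the induction to close, we therefore state the theorem for combinations of subsequences of arbitrary lengths.

\begin{theorem}\label{thm:sorting}
Let $(\gamma_x)$ be nonnegative numbers indexed by the binary strings, finitely many of them nonzero. For every $n\ge0$, as functions on $\Sigma^n$,
\[
\sum_x\gamma_x\,\omega^q_x\ \preceq\ \sum_x\gamma_x\,\omega^q_{x^*}.
\]
In particular, $\omega_x\preceq\omega_{x^*}$ for every $x$.
\end{theorem}

\begin{IEEEproof}
We use induction on $n$, for all families $(\gamma_x)$ at once. For $n=0$ both sides equal $\gamma_\varepsilon$.

Let $n\ge1$ and $F=\sum_x\gamma_x\omega^q_x$. Write each nonempty $x$ as $x_1x'$. By \eqref{eq:left}, for $\beta\in\Sigma$ and $y\in\Sigma^{n-1}$,
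\[
F(\beta y)=\gamma_\varepsilon+\sum_{x\ne\varepsilon}\gamma_x\Big[\omega^q_x(y)+q(x_1|\beta)\,\omega^q_{x'}(y)\Big].
\]
For fixed $\beta$ this is a nonnegative combination of weight functions on $\Sigma^{n-1}$. Sorting every subsequence in it gives
\begin{equation}\label{eq:Ftilde}
\tilde F(\beta y):=\gamma_\varepsilon+\sum_{x\ne\varepsilon}\gamma_x\Big[\omega^q_{x^*}(y)+q(x_1|\beta)\,\omega^q_{(x')^*}(y)\Big].
\end{equation}
The layer of weight $w$ in $\Sigma^n$ consists of the strings $0y$ with $h(y)=w$ and the strings $1y$ with $h(y)=w-1$. Applying the induction hypothesis to each of the two parts yields $F\preceq\tilde F$.

We now evaluate the bracket in \eqref{eq:Ftilde}.
\begin{itemize}
\item If $x_1=0$, then $x^*=0\,(x')^*$, and by \eqref{eq:left} the bracket equals $\omega^q_{x^*}(\beta y)$.
\item If $x_1=1$, then $x^*=(x')^*\,1$, and by \eqref{eq:right} the bracket equals $\omega^q_{x^*}(y\beta)$.
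\end{itemize}
Therefore $\tilde F(\beta y)=G_0(\beta y)+G_1(y\beta)$, where
\[
G_0=\gamma_\varepsilon+\sum_{x:\,x_1=0}\gamma_x\,\omega^q_{x^*},
\qquad
G_1=\sum_{x:\,x_1=1}\gamma_x\,\omega^q_{x^*}.
\]
Both functions are arrangement increasing by Lemma~\ref{lem:ai}. Lemma~\ref{lem:align}, applied to the rotation $\beta y\mapsto y\beta$, gives $\tilde F\preceq G_0+G_1=\sum_x\gamma_x\omega^q_{x^*}$.
\end{IEEEproof}

\begin{example}
For $n=5$, the nonzero weights of $x=101$ and $x^*=011$ are as follows.
\begin{center}
\begin{tabular}{c|c|c}
$h(y)$ & $x=101$ & $x^*=011$\\ \hline
2 & $3,2,2,1,1,1$ & $3,2,2,1,1,1$\\
3 & $4,4,4,2,2,2,2$ & $6,4,3,3,2,1,1$\\
4 & $4,3,3$ & $6,3,1$
\end{tabular}
\end{center}
In each row the totals agree, and every partial sum on the right is at least the one on the left.
\end{example}

\subsection{Singletons}

A \emph{singleton} of $x$ is a string $y$ with $\omega_x(y)=1$. The following count is from \cite{source}; we include a short proof.

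\begin{lemma}\label{lem:single}
If $x\in\Sigma^m$ has $\ell\ge1$ runs, then it has $\binom{k+m-\ell+1}{k}$ singletons of length $m+k$.
\end{lemma}

\begin{IEEEproof}
An embedding is a factorization $y=v_0x_1v_1\cdots x_mv_m$. Every embedding lies, position by position, between the leftmost and the rightmost one. So an embedding is unique exactly when it is both leftmost and rightmost, which means that $x_j$ occurs in neither $v_{j-1}$ nor $v_j$, for each $j$. The $\ell-1$ strings $v_j$ between different runs must then be empty. Each of the other $m-\ell+2$ is determined by its length, and these lengths are arbitrary with sum $k$.
\end{IEEEproof}

\section{Entropy Minimization}\label{sec:entropy}

\subsection{Minimal Entropy for a Given Hamming Weight}

\begin{theorem}\label{thm:weight}
For all $n>m\ge1$ and $x\in\Sigma^m$, the posterior $P_{n,x}$ is majorized by $P_{n,x^*}$. Moreover
\[
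H_n(x)\ge H_n(x^*),
\]
with equality if and only if $x$ has at most two runs.
\end{theorem}

\begin{IEEEproof}
Summing Theorem~\ref{thm:sorting} over the layers gives the majorization, and hence the inequality. A string with at most two runs is $x^*$ or its reversal, so it gives equality. If $x$ has $\ell\ge3$ runs, then $x^*$ has two. Since $k\ge1$, Lemma~\ref{lem:single} shows that $x$ has fewer singletons than $x^*$. Thus $P_{n,x}$ is not a permutation of $P_{n,x^*}$, and the inequality is strict.
\end{IEEEproof}

\subsection{From Sorted to Constant Subsequences}\label{sec:gap}

Fix $a,b\ge1$ with $a+b=m$. We construct the posteriors of $0^a1^b$ and $0^m$ on one probability space. Choose a uniform mask $\pi\subseteq[n]$ of size $m$, and fill the other $k$ positions with independent fair bits, which we call the \emph{inserted} bits. Writing $0^a1^b$ on $\pi$ gives a string $Y$ with law $P_{n,0^a1^b}$. Writing $0^m$ on $\pi$ gives a string $Y^0$ with law $P_{n,0^m}$.

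Let $\tau=\pi_a$, let $K$ be the number of inserted zeros, and let $R$ be the number of inserted zeros before position $\tau$. Each of $Y$ and $Y^0$ determines $K$. In both strings $\tau$ is the position of the $(a+R)$-th zero, and the two strings share their prefix $U$ of length $\tau$. We need two observations.

\begin{itemize}
\item[(i)] Given $K$, the string $Y^0$ is uniform on its layer and independent of $R$. Indeed, $(Y^0,\pi)$ is uniform over all pairs consisting of a string and an $m$-subset of its zeros. Given $Y^0$, the ranks of the elements of $\pi$ among the zeros therefore form a uniform $m$-subset of $[m+K]$, and $a+R$ is its $a$-th smallest element.
\item[(ii)] Given $U$, the rest of $Y$ has law $P_{n-\tau,1^b}$ and the rest of $Y^0$ has law $P_{n-\tau,0^b}$. Indeed, the last $b$ elements of $\pi$ form a uniform subset of the positions after $\tau$.
\end{itemize}

\begin{theorem}\label{thm:gap}
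For all $a,b\ge1$ and $n\ge m=a+b$,
\[
H_n(0^a1^b)-H_n(\sigma)=I(R;Y\mid K).
\]
\end{theorem}

\begin{IEEEproof}
The pair $(Y,R)$ is in bijection with the pair formed by $U$ and the rest of $Y$, and likewise for $Y^0$. The two conditional laws in (ii) differ by complementation, so $H(Y,R)=H(Y^0,R)$. Using (i),
\[
H(Y)-H(Y^0)=H(R\mid Y^0)-H(R\mid Y)=H(R\mid K)-H(R\mid Y,K),
\]
which is $I(R;Y\mid K)$.
\end{IEEEproof}

The gap is thus the information that $Y$ carries about the place where the two runs meet. The next lemma shows that if this place remains uncertain after $Y$ has been seen, then the information cannot be too small.

\begin{lemma}\label{lem:filter}
Condition on $K=\kappa$, and let $I_\kappa=I(R;Y\mid K=\kappa)$. Let $R'$ be a conditionally independent copy of $R$ given $Y$. Then
\[
I_\kappa\ge (b/n)^2\,\E|R-R'|.
\]
\end{lemma}

\begin{IEEEproof}
Let $A_t$ be the indicator of $t\le\tau$. It equals $1$ exactly when $Y_{<t}$ has fewer than $a+R$ zeros, so it is a function of $(R,Y_{<t})$. Let $z_t$ be the number of zeros in $Y_t\cdots Y_n$. As $Y$ has $a+\kappa$ zeros, $z_t$ is a function of $Y_{<t}$. We claim that
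\begin{equation}\label{eq:next}
\Pr(Y_t=0\mid R,Y_{<t})=\frac{z_t+bA_t}{n-t+1}.
\end{equation}
If $u$ has fewer than $a+r$ zeros, the events $\{R=r,\,Y_{<t}=u\}$ and $\{R=r,\,Y^0_{<t}=u\}$ coincide. On this event $Y_t=Y^0_t$, and $Y^0$ has $z_t+b$ zeros left. So (i) gives \eqref{eq:next} when $A_t=1$. When $A_t=0$, the pair $(R,Y_{<t})$ determines $U$. The function $\omega_{1^b}$ is constant on layers, so by (ii) the rest of $Y$ is uniform on its layer given $U$ and $K$. This gives \eqref{eq:next} when $A_t=0$.

The relative entropy between Bernoulli laws with parameters $p$ and $p'$ is at least $2(p-p')^2$, by Pinsker's inequality. The chain rule and \eqref{eq:next} now give
\[
I_\kappa=\sum_{t=1}^n I(R;Y_t\mid Y_{<t})
\ge\frac{2b^2}{n^2}\sum_{t=1}^n\E\Var(A_t\mid Y_{<t})
\ge\frac{2b^2}{n^2}\sum_{t=1}^n\E\Var(A_t\mid Y).
\]
Let $\tau'$ be the position of the $(a+R')$-th zero of $Y$. Then $2\,\E\Var(A_t\mid Y)$ is the probability that exactly one of $\tau,\tau'$ is at least $t$. These probabilities sum to $\E|\tau-\tau'|$, and $|\tau-\tau'|\ge|R-R'|$.
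\end{IEEEproof}

\subsection{Stability of the Minimum}

\begin{theorem}\label{thm:order}
There are absolute constants $c,C>0$ such that, for all $n>m$ and $1\le d\le m/2$,
\[
c\,\Psi(n,m,d)\le H_n(0^d1^{m-d})-H_n(\sigma)\le C\,\Psi(n,m,d),
\]
where $\Psi$ is defined in \eqref{eq:Psi}.
\end{theorem}

\begin{IEEEproof}
The lower bound is derived from Theorem~\ref{thm:gap} and Lemma~\ref{lem:filter} in Appendix~\ref{app:lower}. The upper bound is proved in Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{corollary}\label{cor:stability}
For all $n>m\ge1$ and $x\in\Sigma^m$,
\[
H_n(x)\ge H_n(\sigma)+c\,\Psi(n,m,d(x)).
\]
In particular, the constant strings are the only minimizers of $H_n$. If $\delta\le m/n\le1-\delta$ for some $\delta>0$, then the minimum of $H_n(x)-H_n(\sigma)$ over the strings with $d(x)=d$ is $\Theta(\log(1+d))$, with constants depending only on $\delta$.
\end{corollary}

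\begin{IEEEproof}
Combine Theorems~\ref{thm:weight} and \ref{thm:order}. For the last statement, use $\log(1+\lambda)\le\psi(\lambda)\le\log(1+\lambda)+1$.
\end{IEEEproof}

\begin{corollary}\label{cor:second}
There is an absolute constant $d_0$ with the following property. For all $n>m\ge2$, every string that minimizes $H_n$ among the nonconstant strings of length $m$ has exactly two runs, one of which has length at most $d_0$. Its entropy exceeds $H_n(\sigma)$ by $\Theta(\Psi(n,m,1))$.
\end{corollary}

\begin{IEEEproof}
Such a string has two runs by Theorem~\ref{thm:weight}. Let $d$ be the length of the shorter one, and abbreviate $\Psi(n,m,d)$ to $\Psi(d)$. Comparison with $01^{m-1}$ places the entropy excess between $c\Psi(d)$ and $C\Psi(1)$. As $\Psi$ increases with $d$, it remains to check that $\Psi(d)/\Psi(1)\to\infty$ as $d\to\infty$, uniformly in $n$ and $m$.

For $k>m$, concavity gives $\Psi(d)\ge(m/n)\log(1+\sqrt d)\ge\Psi(1)\log(1+\sqrt d)$. For $k\le m$, put $\eta=k/m$. If $\eta\sqrt d\ge1$, the ratio is at least $\psi(\sqrt d)/\psi(1)$. If $\eta\sqrt d<1$, we use that $\psi(\lambda)$ lies between $\lambda\log(1+1/\lambda)$ and three times this quantity on $(0,1]$. The ratio is then at least $\psi(\eta\sqrt d)/\psi(\eta)\ge\sqrt d/(3+3\log d)$.
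\end{IEEEproof}

\subsection{Exchangeable Sources, Substitutions and Insertions}

A source on $\Sigma^n$ is \emph{exchangeable} if the probability of $y$ depends only on $h(y)$. Biased i.i.d.\ bits and uniform constant weight strings are examples.

\begin{definition}\label{def:channel}
A \emph{uniform edit channel} acts on $\Sigma^n$ in three stages.
\begin{enumerate}
\item It retains a random set of positions, whose probability depends only on its size, and deletes the others.
\item It passes the retained bits independently through a kernel $q$ as in Section~\ref{sec:framework}.
\item If $l$ bits were retained, it draws an output length $m\ge l$ from a law depending only on $l$. It writes the $l$ bits in order on a uniform $l$-subset of $[m]$, and fills the other positions with i.i.d.\ bits of a fixed law.
\end{enumerate}
The random choices in the first and third stages are independent of the values of the bits.
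\end{definition}

\begin{theorem}\label{thm:general}
Let an exchangeable source be sent through a uniform edit channel, and let $x$ be an output of positive probability. Then $x^*$ has the same probability as $x$, and the posterior given $x$ is majorized by the posterior given $x^*$. Hence, among the outputs of positive probability and of a given length, every R\'enyi entropy of the posterior is minimized by a sorted string.
\end{theorem}

\begin{IEEEproof}
Let $x$ have $a$ zeros and $b$ ones. Summing over the string $u$ produced by the second stage, the transition probability is
\[
W(x|y)=\sum_{i=0}^a\sum_{j=0}^b\theta_{ij}\sum_{u:\,u^*=0^i1^j}\omega_u(x)\,\omega^q_u(y).
\]
Here $\theta_{ij}\ge0$ is the probability of retaining one specified set of size $i+j$, drawing the length $a+b$ and one specified subset of output positions, and inserting one specified sequence with $a-i$ zeros and $b-j$ ones. It is the same for $x$ and $x^*$. Moreover,
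\[
\sum_{u:\,u^*=0^i1^j}\omega_u(x)=\binom ai\binom bj=\omega_{0^i1^j}(x^*),
\]
and $\omega_u(x^*)=0$ when $u$ is not sorted. So replacing each $\omega^q_u$ by $\omega^q_{u^*}$ turns $W(x|\cdot)$ into $W(x^*|\cdot)$. By Theorem~\ref{thm:sorting}, $W(x|\cdot)\preceq W(x^*|\cdot)$.

The prior is constant on each layer, so multiplying by it preserves this relation. Summing over $y$ shows that the two outputs have the same probability. Dividing by this probability and summing over the layers gives the majorization.
\end{IEEEproof}

\begin{remark}
In the last statement, ``sorted'' cannot be replaced by ``constant''. Let the source be uniform on the strings of weight $w$, with $0<w<n$, and allow deletions only. A constant output leaves the posterior uniform on this layer, so its entropy is the largest possible. A nonconstant output rules out at least one of $0^{n-w}1^w$ and $1^w0^{n-w}$, and gives a strictly smaller entropy.
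\end{remark}

\section{Concluding Remarks}\label{sec:conclusion}

Theorems~\ref{thm:weight} and \ref{thm:order} identify the most revealing observations of each Hamming weight, and show how much less they reveal than a constant string. We have not proved that $H_n(0^d1^{m-d})$ is increasing for $d\le m/2$, which would give $d_0=1$ in Corollary~\ref{cor:second}. Majorization alone cannot prove this: for $n=8$ the largest weight of $0^31^3$ is $16$, while that of $0^21^4$ is only $15$. It would also be interesting to find the minimizers of a given composition over larger alphabets, where the order of the runs matters, and the minimizers with a given number of runs for an arbitrary number of deletions.

\appendices

\section{Proof of the Lower Bound in Theorem~\ref{thm:order}}\label{app:lower}

We use two entropy bounds. First, if $V$ is integer valued and $\E|V|\le u$, then
\begin{equation}\label{eq:maxent}
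H(V)\le\log(1+2u)+\min(1,\sqrt u).
\end{equation}
For $u>0$, compare $V$ with the law proportional to $(u/(1+u))^{|v|}$ on $\mathbb Z$. The cross entropy is at most $\log(1+2u)+u\log(1+1/u)$, and $\log(1+s)\le\min(s,\sqrt s)$ gives \eqref{eq:maxent}. Second, Aravinda \cite[Theorem~1.4]{aravinda} proved that a log-concave law on the integers satisfies $\max_v\Pr(V=v)\le(1+\Var V)^{-1/2}$. For such a law,
\begin{equation}\label{eq:minent}
H(V)\ge\tfrac12\log(1+\Var V).
\end{equation}

Take $a=d$ and $b=m-d\ge m/2$ in Section~\ref{sec:gap}. By Theorem~\ref{thm:gap} the gap is the average of $I_\kappa$ over the law of $K$, and $\Pr(K\ge k/2)\ge1/2$. It therefore suffices to prove $I_\kappa\ge c\,\Psi(n,m,d)$ for $k/2\le\kappa\le k$. Fix such a $\kappa$, condition on $K=\kappa$, and write $I=I_\kappa$. By (i),
\[
\Pr(R=r)=\binom{r+d-1}{d-1}\binom{\kappa-r+b}{b}\Big/\binom{\kappa+m}{m},\qquad 0\le r\le\kappa .
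\]
This is a product of positive affine functions of $r$, so it is log-concave. It is the beta-binomial law with parameters $(\kappa;d,b+1)$, for which
\begin{equation}\label{eq:moments}
\E R=\frac{d\kappa}{m+1},
\qquad
\Var R=\frac{\kappa\,d\,(b+1)(\kappa+m+1)}{(m+1)^2(m+2)}.
\end{equation}
From $\kappa\ge k/2$, $b+1\ge(m+2)/2$, $\kappa+m+1\ge n/2$ and $m+1\le3m/2$ we get $\Var R\ge dkn/(18m^2)$. Put $\lambda=dk/m$ and $\lambda_0=(16e)^{-2}$.

\emph{Case $\lambda\ge\lambda_0$.}
This case includes all $k>m$. Let $u=4(n/m)^2I$. By Lemma~\ref{lem:filter}, $\E|R-R'|\le u$. Also
\[
H(R)-I=H(R\mid Y)=H(R-R'\mid Y,R')\le H(R-R').
\]
Applying \eqref{eq:minent} to $R$ and \eqref{eq:maxent} to $R-R'$ gives
\begin{equation}\label{eq:self}
\frac12\log\Big(1+\frac{dkn}{18m^2}\Big)\le I+\log(1+2u)+\min(1,\sqrt u).
\end{equation}
The left side is at least $\frac12\log(1+\lambda_0/18)$, and the right side is at most $3u+\sqrt u$. So $u\ge c$, and hence $1+2u\le Cu$. Exponentiating \eqref{eq:self} now gives $\sqrt{dkn}/m\le Cue^I$, that is,
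\[
Ie^I\ge c\,s,\qquad\text{where } s=\frac mn\sqrt{\frac{dk}{n}} .
\]
Since $Ie^I\le e^{2I}-1$, we have $I\ge\frac12\log(1+cs)$, and so $I\ge c\log(1+s)$ by concavity.

If $k>m$, then $s\ge m\sqrt d/(\sqrt2\,n)$, and we are done. If $k\le m$, then $s\ge\sqrt{\lambda/8}$, so $I\ge c\log(1+\lambda)$. This suffices, because $\psi(\lambda)\le\log(1+\lambda)+1\le C\log(1+\lambda)$ for $\lambda\ge\lambda_0$.

\emph{Case $\lambda<\lambda_0$.}
Here $k<m$. The $m$ mask positions, the $\kappa$ inserted zeros and the $k-\kappa$ inserted ones are arranged uniformly at random. Let $B_1$ be the event that $Y$ begins with $d+1$ zeros, and let $B_2$ be the event $R\ge1$. The event $B_1$ requires an inserted zero among the first $d+1$ positions, so $\Pr(B_1)\le(d+1)\kappa/n\le2\lambda$. By \eqref{eq:moments}, $\Pr(B_2)\le\lambda$. Hence $p':=\Pr(B_1)\Pr(B_2)\le2\lambda^2$.

Both events occur if one of the first $d$ positions holds an inserted zero and the other $d$ positions of $[d+1]$ belong to the mask. Since $n-d\ge m/2$,
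\[
p:=\Pr(B_1\cap B_2)\ge\frac{d\kappa}{n}\prod_{i=0}^{d-1}\Big(1-\frac{k-1}{n-1-i}\Big)\ge\frac\lambda4(1-2\lambda)\ge\frac\lambda8 .
\]
Apply data processing to the joint law of $(Y,R)$ and the product of its marginals, using the event $B_1\cap B_2$. As $(1-p)\log(1-p)\ge-p$, this gives
\[
I\ge p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}\ge p\log\frac{p}{ep'}\ge\frac\lambda8\log\frac1{16e\lambda}\ge\frac\lambda{16}\log\frac1\lambda .
\]
Finally, $\psi(\lambda)\le\lambda+\lambda\log(2/\lambda)\le2\lambda\log(1/\lambda)$ for $\lambda<\lambda_0$. \hfill$\blacksquare$

\section{Proof of the Upper Bound in Theorem~\ref{thm:order}}\label{app:upper}

Again take $a=d$, now without conditioning on $K$, and let $\Delta=H(Y)-H_n(\sigma)$.

\emph{Case $k\le m$.}
The geometric law maximizes the entropy of a nonnegative integer variable with a given mean, and its entropy is $\psi$ of that mean. By Theorem~\ref{thm:gap} and \eqref{eq:moments},
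\[
\Delta\le H(R)\le\psi(\E R)\le\psi(dk/m).
\]

\emph{Case $k>m$.}
Let $T\in\{0,\dots,n\}$ be any function of $\pi$, and put $M=\big|\,|\pi\cap[T]|-d\,\big|$. We first show that
\begin{equation}\label{eq:cut}
\Delta\le H(T)+C\,\frac mn\,(1+\E M).
\end{equation}
Complement the bits of $Y$ after position $T$, and call the result $Y'$. Exactly $M$ mask positions of $Y'$ hold a one. The bits outside the mask are still independent and fair given $\pi$. So $Y'$ has $J=m-M+K'$ zeros, where $K'$ is binomial with parameters $(k,1/2)$ and is independent of $M$. Since $(T,Y')$ determines $Y$, and by (i),
\begin{equation}\label{eq:twoent}
H(Y)\le H(T)+H(J)+\E\log\binom nJ,
\qquad
H_n(\sigma)=H(K')+\E\log\binom n{m+K'} .
\end{equation}

Every integer valued variable satisfies $H(J)\le\frac12\log\big(2\pi e(\Var J+\frac1{12})\big)$ \cite{ct}. The binomial entropy is $H(K')=\frac12\log(2\pi e\,k/4)+O(1/k)$ \cite{aly}. (In these two formulas $\pi$ is the usual constant.) Since $0\le M\le m$, we have $\Var J\le k/4+m\,\E M$, and so
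\begin{equation}\label{eq:first}
H(J)-H(K')\le C(1+m\,\E M)/k .
\end{equation}

For $1\le j\le m+K'$ we have $\binom n{j-1}/\binom nj=j/(n-j+1)\le(m+K')/(k-K'+1)$. The variable $k-K'$ has the same law as $K'$, and $\E[1/(K'+1)]\le2/(k+1)$. By independence,
\begin{equation}\label{eq:second}
\E\log\binom nJ-\E\log\binom n{m+K'}
\le\E M\cdot\E\log\frac{m+K'}{K'+1}
\le\E M\cdot\frac{2(m-1)}{k+1}.
\end{equation}
As $k>n/2$, the relations \eqref{eq:twoent}, \eqref{eq:first} and \eqref{eq:second} prove \eqref{eq:cut}.

It remains to choose $T$. Put $s=m\sqrt d/n$, so that $\Psi(n,m,d)=\log(1+s)$.

If $s\le1$, take the constant $T=\lfloor dn/m\rfloor$. Then $|\pi\cap[T]|$ is hypergeometric, with mean in $(d-1,d]$ and variance at most $d$. So $\E M\le1+\sqrt d$, and \eqref{eq:cut} gives $\Delta\le Cs\le C\log(1+s)$.

If $s>1$, take $L=\lceil n^2/m^2\rceil$, $V=\lceil\tau/L\rceil$ and $T=\min(n,LV)$. Then $\tau\le T\le\tau+L$, so $M$ is at most the number of $i\in[b]$ with $\pi_{d+i}-\pi_d\le L$. The increments $\pi_1,\pi_2-\pi_1,\dots,\pi_m-\pi_{m-1}$ of a uniform mask are exchangeable, so $\pi_{d+i}-\pi_d$ has the law of $\pi_i$. Therefore
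\[
\E M\le\E\,|\pi\cap[L]|\le Lm/n\le2n/m .
\]
The variable $\tau-d$ is beta-binomial with parameters $(k;d,b+1)$. Formula \eqref{eq:moments} with $\kappa=k$ thus gives $\Var\tau\le dn^2/m^2$. For $v_0=\lceil\E\tau/L\rceil$ it follows that
\[
\E|V-v_0|\le1+\sqrt{\Var\tau}/L\le1+s .
\]
By \eqref{eq:maxent}, $H(T)\le H(V)\le\log(3+2s)+1$. Now \eqref{eq:cut} gives $\Delta\le\log(3+2s)+C\le C\log(1+s)$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{arr} A.~Atashpendar, A.~W. Roscoe, and P.~Y.~A. Ryan, ``Information leakage due to revealing randomly selected bits,'' in \emph{Security Protocols XXIII}, Springer, 2015, pp.~325--341.

\bibitem{source} A.~Atashpendar, M.~Beunardeau, A.~Connolly, R.~G\'eraud, D.~Mestel, A.~W. Roscoe, and P.~Y.~A. Ryan, ``From clustering supersequences to entropy minimizing subsequences for single and double deletions,'' arXiv:1802.00703, 2018.

\bibitem{ckk} D.~Cullina, A.~A. Kulkarni, and N.~Kiyavash, ``A coloring approach to constructing deletion correcting codes from constant weight subgraphs,'' in \emph{Proc. IEEE ISIT}, 2012.

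\bibitem{amrr} A.~Atashpendar, D.~Mestel, A.~W. Roscoe, and P.~Y.~A. Ryan, ``A proof of entropy minimization for outputs in deletion channels via hidden word statistics,'' arXiv:1807.11609, 2018.

\bibitem{fsv} P.~Flajolet, W.~Szpankowski, and B.~Vall\'ee, ``Hidden word statistics,'' \emph{J. ACM}, vol.~53, no.~1, pp.~147--183, 2006.

\bibitem{ssby} S.~Singhvi, O.~Sabary, D.~Bar-Lev, and E.~Yaakobi, ``Conditional entropies of $k$-deletion/insertion channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~71, no.~9, pp.~6503--6516, 2025. Earlier version: arXiv:2202.03024.

\bibitem{mz} H.~Ma and W.~Zhang, ``Maximal input entropy for binary two-deletion and two-insertion channels,'' arXiv:2611.01064, 2026.

\bibitem{ms} K.~Menon and A.~Singh, ``Subsequence frequency in binary words,'' \emph{Discrete Math.}, vol.~347, no.~5, 113928, 2024.

\bibitem{js} S.~Janson and W.~Szpankowski, ``Hidden words statistics for large patterns,'' arXiv:2003.09584, 2020.

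\bibitem{jp} R.~Jeong and F.~Pernice, ``The random subsequence model and uniform codes for the deletion channel,'' arXiv:2604.07234, 2026.

\bibitem{hps} M.~Hollander, F.~Proschan, and J.~Sethuraman, ``Functions decreasing in transposition and their applications in ranking problems,'' \emph{Ann. Statist.}, vol.~5, no.~4, pp.~722--733, 1977.

\bibitem{moa} A.~W. Marshall, I.~Olkin, and B.~C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd~ed. Springer, 2011.

\bibitem{duncan} T.~E. Duncan, ``On the calculation of mutual information,'' \emph{SIAM J. Appl. Math.}, vol.~19, no.~1, pp.~215--220, 1970.

\bibitem{aravinda} H.~Aravinda, ``Entropy-variance inequalities for discrete log-concave random variables via degree of freedom,'' arXiv:2212.09115, 2022.

\bibitem{ct} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{aly} J.~A. Adell, A.~Lekuona, and Y.~Yu, ``Sharp bounds on the entropy of the Poisson law and related quantities,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~5, pp.~2299--2306, 2010.

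\end{thebibliography}

\end{document}
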